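\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{Butterfly-Net2 Revisited: Projection Initialization and\\
a Short Proof of the Fourier Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Butterfly-Net2 (BNet2) is a convolutional network with sparse channel
connections which approximates the discrete Fourier transform with an error
exponentially small in the depth. This paper gives a short, self-contained proof
of that theorem of Xu, Li and Cheng, with their constant and in every $p$-norm.
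We choose the weights so that every hidden layer performs an orthogonal
projection. Taylor's formula bounds the error made in one layer, and the
Pythagorean theorem adds up the layers. The proof needs no Chebyshev
interpolation, Lebesgue constant or Riesz--Thorin theorem, and it gives a smaller
bound. We also make explicit how the error depends on the first kernel size, and
show that this dependence cannot be removed.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) for PDEs and signal processing often take
over the work of a spectral method. It is therefore natural to ask how accurately
a small CNN can represent the Fourier transform (FT). Li, Cheng and
Lu~\cite{LCL} answered this question with Butterfly-Net, a network modeled on the
butterfly algorithm~\cite{Ying,CDY}. Xu, Li and Cheng~\cite{XLC} reduced it to
BNet2, an ordinary CNN with most channel connections deleted. Their main
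theorem~\cite[Section~3.2]{XLC} concerns the unnormalized discrete FT $\calK$
with $N$ inputs and $K$ output frequencies. It states that if the depth $L$ and
the channel parameter $r$ obey $\pi e K \le r2^L$, then some BNet2 $\calB$
satisfies
\begin{equation} \label{eq:target}
    \norm{\calK f - \calB(f)}_p \le C_{r,K}
    \left( \frac{r^{1-\frac1p}\big(\frac{2}{\pi}\ln r + 1\big)}{2^{r-2}}
    \right)^{L} \norm{f}_p,
    \qquad
    C_{r,K} = \frac{\big(2+\frac{4}{\pi}\ln r\big)^3 (\pi e K)^r}{(2r)^{r-1}},
\end{equation}
for all inputs $f$ and all $p \in [1,\infty]$.

The proof sketched in~\cite{XLC} modifies that of~\cite[Theorem~4.8]{LCL}. The
weights come from Chebyshev interpolation, each layer is estimated in both the
$1$-norm and the $\infty$-norm, and the Riesz--Thorin theorem supplies the other
$p$. Interpolative butterfly schemes are also analyzed in~\cite{KM,BBM}. The
simplest such argument known to us is that of Chen and
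Lindsey~\cite[Theorem~4]{CL}, for a closely related factorization of the square
FT matrix of size $2^n$. It is a short induction over the layers, which rests on
two quoted theorems: the bound on the Lebesgue constant of the Chebyshev points,
and the interpolation estimate for functions analytic in a Bernstein ellipse. As
in~\eqref{eq:target}, the error bound is multiplied by the Lebesgue constant at
every layer.

A second line of work uses orthonormal bases, so that squared errors add.
Oseledets~\cite{Ose} used this for tensor trains, a format in which the FT is
compressible~\cite{CSW}. Liu et al.~\cite[Section~5]{Liu}, Le et al.~\cite{Le}
and Persson et al.~\cite{Per} used it to bound the Frobenius error of butterfly
factorizations. In these works the bases are extracted from the matrix by
successive singular value decompositions or randomized compressions. In the
butterfly factorizations they also vary with the spatial position, which a
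convolution does not allow.

This paper carries the orthogonality argument over to BNet2. The observation is
that a single explicit space of modulated piecewise polynomials can serve a whole
layer, because translating the input multiplies its FT by a diagonal unitary
matrix. We let each layer project orthogonally onto its space, and call the
resulting weights the \emph{projection initialization}. Our induction has the
shape of the one in~\cite{CL}, its Pythagorean step is that of~\cite{Ose,Liu},
and the local Taylor expansion is standard, see~\cite[Section~2]{Ying}. Combined
in this way, they make both theorems on interpolation unnecessary: an orthogonal
projection never enlarges an error, and it is automatically as accurate as the
Taylor polynomial.

The paper makes three contributions: (1) We prove the theorem of~\cite{XLC}, with
its constant, from Taylor's formula, the Pythagorean theorem and H\"older's
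inequality; (2) The proof shows that the errors of the layers accumulate by a
factor $\sqrt{L}$, in place of a factor exponential in $L$; (3) We track the first
kernel size $2w$, which the statement in~\cite{XLC} leaves unspecified.
Inequality~\eqref{eq:target} holds for every $w \le r^L$, whereas for $p>1$ it
cannot hold for unrestricted $w$, whatever the weights.

\section{Butterfly-Net2}

We first fix notation and then recall the networks of~\cite{XLC} in matrix form.
Write $[n] = \{0,1,\dots,n-1\}$ and $\imath = \sqrt{-1}$. The architecture is
specified by positive integers $N,K,L,r,w$ such that $M = N/(w2^L)$ is an
integer. The discrete FT is the $K \times N$ matrix
\[
    \calK(\xi,n) = e^{-2\pi\imath \xi n/N}, \qquad \xi \in [K],\ n \in [N].
\]
For $\ell = 1,\dots,L$ we define a window length and a partition of the
frequencies,
\[
    s_\ell = w2^\ell, \qquad
    A^\ell_i = \big\{ \xi \in [K] : iK/2^{\ell} \le \xi < (i+1)K/2^{\ell} \big\},
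    \quad i \in [2^\ell].
\]
The partitions are nested: $A^{\ell+1}_i \subseteq A^\ell_{\floor{i/2}}$.

The $\ell$-th hidden variable consists of one vector
$Z^{(\ell)}_j \in \bbC^{2^\ell r}$ for each position $j \in [N/s_\ell]$. Its
entries are the channels, and they are divided into $2^\ell$ consecutive groups
of size $r$. With all biases set to zero, the network maps $f \in \bbC^N$ to
$\calB(f) \in \bbC^K$ as follows.
\begin{itemize}
    \item \textbf{Layer 0:} A convolution with kernel size and stride $2w$ gives
    \[
        Z^{(1)}_j = \sum_{n \in [2w]} W^{(0)}_n f(2wj+n).
    \]

    \item \textbf{Layer $\ell = 1,\dots,L-1$:} A convolution with kernel size
    and stride $2$ gives
    \[
        Z^{(\ell+1)}_j = W^{(\ell)}_0 Z^{(\ell)}_{2j}
        + W^{(\ell)}_1 Z^{(\ell)}_{2j+1}.
    \]
    In BNet2, output group $i$ is connected only to input group $\floor{i/2}$.

    \item \textbf{Layer $L$:} The output is
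    \[
        \calB(f) = \sum_{j \in [M]} W^{(L)}_j Z^{(L)}_j.
    \]
    In BNet2, the outputs $\xi \in A^L_i$ are connected only to group $i$.
\end{itemize}
Dropping the two restrictions on connections gives the CNN of~\cite{XLC}, so a
result on existence of a BNet2 covers the CNN too. We do not require $2^L$ to
divide $K$. As in~\cite[Appendix~C]{XLC}, a group with $A^\ell_i = \emptyset$ is
left unused.

\begin{remark} \label{rmk:complex}
Channels are counted as complex numbers, as they are in the FT initialization
of~\cite{XLC}. Each complex channel stands for four real ReLU channels, and the
real network computes the linear map above exactly.
Appendix~\ref{sec:complex} verifies this.
\end{remark}

\section{Projection Initialization}

This section introduces one approximation space for each layer, defines the
weights in terms of these spaces, and states the approximation theorem.

\subsection{Preliminary}

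Let $v_n \in \bbC^K$ be the $n$-th column of $\calK$, and let $D$ be the diagonal
unitary matrix with entries $e^{-2\pi\imath\xi/N}$, $\xi \in [K]$. Then
\begin{equation} \label{eq:shift}
    D^m v_n = v_{n+m}.
\end{equation}
Let $V^\ell_i$ be the space of vectors in $\bbC^K$ which vanish outside
$A^\ell_i$ and, on $A^\ell_i$, have the form
\[
    e^{-\pi\imath \xi s_\ell/N} q(\xi), \qquad
    q \text{ a complex polynomial of degree less than } r.
\]
Its dimension is at most $r$. Take an orthonormal basis of $V^\ell_i$, pad it
with zero vectors to a list of $r$ vectors, and use this list as the $i$-th group
of columns of a $K \times 2^\ell r$ matrix $U_\ell$. Different groups have
disjoint supports, so
\[
    P_\ell = U_\ell U_\ell^*
\]
is the orthogonal projection onto $\bigoplus_i V^\ell_i$. This space nearly
contains the first $s_\ell$ columns of $\calK$.

\begin{proposition} \label{prop:taylor}
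Let $\varepsilon = \frac{1}{r!}\big(\frac{\pi K w}{2N}\big)^r$. For
$1 \le \ell \le L$ and $n \in [s_\ell]$, we have
$\norm{v_n - P_\ell v_n}_2^2 \le K\varepsilon^2$.
\end{proposition}

\begin{proof}
Put $t = (n - s_\ell/2)/N$ and $\xi_i = (i+\frac12)K/2^\ell$. For
$\xi \in A^\ell_i$,
\[
    v_n(\xi) = e^{-\pi\imath\xi s_\ell/N}\, e^{-2\pi\imath\xi_i t}\, e^{\imath x},
    \qquad x = -2\pi(\xi-\xi_i)t, \qquad
    |x| \le 2\pi \cdot \frac{K}{2^{\ell+1}} \cdot \frac{s_\ell}{2N}
    = \frac{\pi K w}{2N}.
\]
On each $A^\ell_i$, replace $e^{\imath x}$ by $\sum_{k<r} (\imath x)^k/k!$. This
changes each of the $K$ entries by at most $|x|^r/r! \le \varepsilon$, and
produces a vector in the range of $P_\ell$. The vector $P_\ell v_n$ is at least
as close to $v_n$.
\end{proof}

\subsection{Projection Initialization for CNN and BNet2}

The hidden vector $Z^{(\ell)}_j$ is meant to hold the coordinates, with respect
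to $U_\ell$, of the FT of the $j$-th input window of length $s_\ell$, moved to
the origin. By~\eqref{eq:shift}, two adjacent windows are joined by multiplying
the second transform by $D^{s_\ell}$ and adding. This leads to the following
weights.
\begin{itemize}
    \item \textbf{Layer 0:} Transform each window and project,
    \begin{equation} \label{eq:init0}
        W^{(0)}_n = U_1^* v_n, \qquad n \in [2w].
    \end{equation}

    \item \textbf{Layer $\ell = 1,\dots,L-1$:} Join two windows and project,
    \begin{equation} \label{eq:init1}
        W^{(\ell)}_b = U_{\ell+1}^* D^{b s_\ell} U_\ell, \qquad b \in [2].
    \end{equation}
    Since $D$ is diagonal, the $r \times r$ block $(i,i')$ of this matrix is zero
    unless $A^{\ell+1}_i$ meets $A^\ell_{i'}$, which forces $i' = \floor{i/2}$.

    \item \textbf{Layer $L$:} Move each window back to its place,
    \begin{equation} \label{eq:initL}
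        W^{(L)}_j = D^{j s_L} U_L, \qquad j \in [M].
    \end{equation}
    The $i$-th group of columns of this matrix is supported on $A^L_i$.
\end{itemize}
Both restrictions on connections are met, so these weights define a BNet2.

\begin{theorem} \label{thm:main}
The BNet2 $\calB$ with weights \eqref{eq:init0}--\eqref{eq:initL} satisfies, for
every $f \in \bbC^N$,
\begin{equation} \label{eq:main}
    \norm{\calK f - \calB(f)}_2 \le \sqrt{LK}\,\varepsilon\, \norm{f}_1,
    \qquad \varepsilon = \frac{1}{r!}\Big(\frac{\pi K w}{2N}\Big)^r.
\end{equation}
If $\pi e K \le r2^L$, then for every $p \in [1,\infty]$,
\begin{equation} \label{eq:main-p}
    \norm{\calK f - \calB(f)}_p \le \Big(\frac{w}{r^L}\Big)^{1-\frac1p} C_{r,K}
    \left( \frac{r^{1-\frac1p}\big(\frac{2}{\pi}\ln r + 1\big)}{2^{r-2}}
    \right)^{L} \norm{f}_p.
\end{equation}
In particular, \eqref{eq:target} holds whenever $w \le r^L$. Since $w=1$ is
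always admissible, a BNet2 satisfying \eqref{eq:target} for all $p$ exists for
every input size $N$ for which the architecture is defined.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Estimate~\eqref{eq:main} is the
stronger of the two. For example, since $\norm{\calK}_1 = K$, it bounds the
relative error in the operator $1$-norm by $\sqrt{L}\,\varepsilon$, which is
$O(\sqrt{L}\,2^{-rL})$ for fixed $K$ and $r$. The theorem of~\cite{XLC} asserts
the existence of a network, and we prove it with different weights. We make no
claim about the Chebyshev weights used there, or about training.

\begin{remark} \label{rmk:w}
The initialization in~\cite{XLC} is presented under the normalization $N = w2^L$,
that is, $M=1$. Theorem~\ref{thm:main} includes this case for every $w$. If $M=1$
is imposed while $N \to \infty$ with $K,L,r$ fixed, however, the factor
$w^{1-1/p}$ in~\eqref{eq:main-p} is unbounded for $p>1$. This is not a loss in
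our argument. Appendix~\ref{sec:lower} shows that, when $K>8r$, the error grows
at this rate for every choice of weights. Thus \eqref{eq:target} has to be read
either with $w$ free to be chosen or with $w$ restricted, and
Theorem~\ref{thm:main} covers both readings.
\end{remark}

\appendix

\section{Complex Valued Network}
\label{sec:complex}

We use the encoding of~\cite[Appendix~B]{XLC}. With $\sigma(x) = \max(x,0)$, a
complex number $z$ is stored as
\[
    \rho(z) = \big( \sigma(\Re z),\ \sigma(\Im z),\ \sigma(-\Re z),\
    \sigma(-\Im z) \big).
\]
Since $x = \sigma(x) - \sigma(-x)$, both $\Re z$ and $\Im z$ are linear in
$\rho(z)$. Hence, if $z' = \sum_k a_k z_k$, the four numbers $\pm\Re z'$,
$\pm\Im z'$ are real linear functions of the $\rho(z_k)$, and applying $\sigma$
to them gives $\rho(z')$. Each complex weight becomes a real block, and a zero
weight becomes a zero block, so weight sharing and channel connections are
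preserved. Layer 0 reads the real and imaginary parts of $f$ directly. Layer $L$
has no activation and returns those of $\calB(f)$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\paragraph{Proof of \eqref{eq:main}.}
The map $\calB$ is linear, so by the triangle inequality it suffices to treat the
$n$-th coordinate vector $f$, for which $\calK f = v_n$. For this input,
$Z^{(\ell)}_j$ vanishes except at $j = \floor{n/s_\ell}$. Put
\[
    y_\ell = U_\ell Z^{(\ell)}_{\floor{n/s_\ell}}, \qquad
    n_\ell = n \bmod s_\ell.
\]
If $b \in [2]$ is the parity of $\floor{n/s_\ell}$, then
$n_{\ell+1} - n_\ell = b s_\ell$. Therefore
\eqref{eq:init0}--\eqref{eq:initL} give
\[
    y_1 = P_1 v_{n_1}, \qquad
    y_{\ell+1} = P_{\ell+1} D^{n_{\ell+1}-n_\ell} y_\ell, \qquad
    \calB(f) = D^{n-n_L} y_L.
\]
By~\eqref{eq:shift},
\[
    v_{n_{\ell+1}} - y_{\ell+1}
    = (I - P_{\ell+1})\, v_{n_{\ell+1}}
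    + P_{\ell+1} D^{n_{\ell+1}-n_\ell} (v_{n_\ell} - y_\ell).
\]
The two terms on the right are orthogonal. The first has squared norm at most
$K\varepsilon^2$ by Proposition~\ref{prop:taylor}, as does $v_{n_1} - y_1$. The
second has norm at most $\norm{v_{n_\ell} - y_\ell}_2$. By induction,
$\norm{v_{n_\ell} - y_\ell}_2^2 \le \ell K\varepsilon^2$, and so
\[
    \norm{v_n - \calB(f)}_2 = \norm{D^{n-n_L}(v_{n_L} - y_L)}_2
    \le \sqrt{LK}\,\varepsilon.
\]

\paragraph{Proof of \eqref{eq:main-p}.}
It remains to compare constants. Put
\[
    \alpha = 1 - \tfrac1p, \qquad \beta = \max\big(\tfrac1p,\tfrac12\big),
    \qquad \eta = \Big(\frac{\pi e K}{r2^{L+1}}\Big)^r.
\]
We have $\norm{f}_1 \le N^\alpha \norm{f}_p$ on $\bbC^N$ and
$\norm{y}_p \le K^{\beta-1/2}\norm{y}_2$ on $\bbC^K$. From $r! \ge (r/e)^r$ and
$N = Mw2^L$ we get $\varepsilon \le \eta/M$, and hence
$N^\alpha\varepsilon \le (w2^L)^\alpha \eta$. Since $K \le r2^L$, $L \le 2^L$ and
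$\frac12+\beta+\alpha \le 2$, estimate~\eqref{eq:main} bounds the operator norm
by
\[
    \norm{\calK - \calB}_p \le \sqrt{L}\, K^\beta N^\alpha \varepsilon
    \le 2^{L/2} (r2^L)^\beta (w2^L)^\alpha \eta
    \le w^\alpha \cdot r4^L\eta.
\]
The coefficient of $\norm{f}_p$ in~\eqref{eq:main-p} equals
$16\big(1+\frac2\pi\ln r\big)^{L+3} \cdot w^\alpha \cdot r4^L\eta$, which is
larger. \qed

\section{Dependence on the First Kernel Size}
\label{sec:lower}

This appendix justifies Remark~\ref{rmk:w}. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}
Fix $p \in [1,\infty]$ and $K,L,r$ with $K > 8r$ and $\pi e K \le r2^L$. There is
$c>0$ with the following property. Let $w$ be a multiple of $K$, let $N = w2^L$,
and let $\calB$ be any network whose Layer 0 is a convolution with kernel size
and stride $2w$ and with $8r$ real output channels. Its weights, biases and later
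layers are arbitrary. Then some real input $f \neq 0$ satisfies
\[
    \norm{\calK f - \calB(f)}_p \ge c\, w^{1-\frac1p} \norm{f}_p.
\]
\end{proposition}

\begin{proof}
Let $m = 2w/K$. For $a \in \bbR^K$, set $f(km+n) = a_k$ for $k \in [K]$ and
$n \in [m]$, and let $f$ vanish outside the first window $[2w]$. Then
$\norm{f}_p = m^{1/p}\norm{a}_p$. Since $K > 8r$, we can choose $a \ne 0$ so that
all $8r$ filters of Layer 0 annihilate $f$. Then $\calB(f) = \calB(-f)$, so the
error at one of $\pm f$ is at least $\norm{\calK f}_p$. Now
\[
    (\calK f)(\xi) = (Ga)(\xi) \sum_{n \in [m]} e^{-2\pi\imath\xi n/N},
    \qquad G(\xi,k) = e^{-2\pi\imath \xi k/(K2^{L-1})}.
\]
The hypotheses give $2^L > 8\pi e$, so the angles $2\pi\xi n/N$ lie in
$[0,4\pi/2^L] \subset [0,\pi/3]$, and the sum has real part at least $m/2$. The
$K \times K$ matrix $G$ is a Vandermonde matrix with distinct nodes, and it does
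not depend on $w$. Hence
\[
    \norm{\calK f}_p \ge \frac{m\,\norm{a}_p}{2\norm{G^{-1}}_p}
    = \frac{(2w/K)^{1-\frac1p}}{2\norm{G^{-1}}_p}\, \norm{f}_p. \qedhere
\]
\end{proof}

\end{document}
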